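# APPROXIMATE STATIONARITY IN COMPACT NONLINEAR PROGRAMS REDUCES TO ONE QUADRATIC PROGRAM WITH ALMOST NO LOSS OF ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluation bounds for inexact restoration methods leave out the work spent on quadratic subproblems. We show that, as regards the exponent of the accuracy in the worst-case running time, a nonconvex quadratic program with bounds is as hard as the whole nonlinear problem. We consider minimization over a polytope subject to nonlinear equations, where the functions have Lipschitz gradients and are given by polynomial-time programs. The task is to find either an almost feasible point that satisfies the approximate gradient projection condition with tolerance $\epsilon$, or a certificate of restoration failure with a fixed threshold. For every fixed $\gamma>0$, this task reduces in polynomial time to finding an approximate stationary point of one normalized quadratic on the unit cube. The new tolerance is $\epsilon^{1+\gamma}$, up to a factor polynomial in the input length. No constraint qualification or complexity-theoretic hypothesis is used. Consequently, the two tasks have the same optimal running-time exponent. That exponent is at most 2, and we do not determine it.

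**Key words.** complexity, constrained optimization, quadratic programming, inexact restoration, approximate gradient projection, fine-grained reductions

**AMS subject classifications.** 68Q25, 90C20, 90C30, 90C60

## 1. Introduction.

Inexact restoration (IR) methods [19] alternate a step toward feasibility with a step that reduces the objective on the linearized constraints. Bueno and Martínez [3] analyzed a first-order IR method. Unless restoration fails, it needs $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$ evaluations to reach an almost feasible point that satisfies the approximate gradient projection (AGP) condition of [20]. Its iterations solve quadratic programs whose cost is not counted. The paper ends by suggesting methods that need only one such program per iteration.

Evaluation counts arrange problems in a hierarchy. With Lipschitz derivatives of order $p$, the optimal count for unconstrained problems is of order $\epsilon^{-(p+1)/p}$ [2, 4, 21]. The upper bound extends to convex feasible sets when subproblems are free [6]. Quadratics lie at the easy end, since one evaluation of the first two derivatives reveals them completely.

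Running time behaves differently. To our knowledge, no algorithm with polynomial dependence on the dimension improves the exponent 2 for making the projected gradient of a quadratic small on a box. Ye's algorithm [23] is almost linear in the inverse of a complementarity gap, but a gap of order $\epsilon^2$ is needed to guarantee a projected gradient of size $\epsilon$. The exponents $7/4$ in [16, 18] also refer to complementarity products. Hamaguchi, Marumo, and Takeda [15] prove deterministic $\Omega(\epsilon^{-2})$ oracle bounds with quadratic objectives, but these hide either the objective or the feasible set from the algorithm.

It is therefore conceivable that explicit quadratic programs admit a better exponent than general nonlinear programs. We prove that they do not. For every fixed $\gamma>0$, we replace the entire nonlinear problem by **one** quadratic program on the unit cube. Its size is polynomial in the size of the programs for the functions and in the logarithms of the tolerances. For a fixed failure threshold, it needs to be solved only to accuracy

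$$\epsilon_{opt}^{1+\gamma}/\mathrm{poly}.$$

Thus any improvement of the exponent 2 for bound-constrained quadratics would carry over to the nonlinear problems of [3], whenever their functions are given by polynomial-time programs. The reduction reads the code of those programs, so it does not conflict with oracle lower bounds.

The closest earlier result is due to Fearnley, Goldberg, Hollender, and Savani [11]. Following [1, 10], they proved that computing a KKT point of a quadratic on a box is complete for the class CLS. Their reduction gives the gates of a circuit exponentially decreasing weights. The resulting tolerance is exponentially small in the depth of the circuit, so it gives no relation between exponents. Later work restricts the coefficients [8] or the inertia [24] of the quadratic. We know of no earlier reduction in which the loss of accuracy is almost linear.

We take two ideas from [11]: gate penalties whose optimality conditions perform backpropagation, and a maximum of local models on shifted grids. Our gate penalty is a Fenchel–Young gap, as in [14]. We also use $d+1$ diagonal shifts of a grid [7], repeated folding [22], multilevel residual correction [12], and the Moreau envelope of an exact penalty function [5, 9].

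Two further points make the reduction tight.

1. All gates of a network receive the same weight. This is possible because our networks cannot amplify derivatives exponentially.
2. At each scale, every approximate stationary point of the gadget produces the gradient of one computable smooth function, with an error proportional to the stationarity error. The next scale can then cancel the defect of the previous one.

Section 2 states the problems and builds the gadget for one scale. Section 3 combines the scales and proves the complexity results. Section 4 lists open questions.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $P_X$ for the projection onto $X$, and $t_+=\max\{t,0\}$. The columns of $\nabla h$ are the gradients of the components of $h$. Exponents written $O(1)$ are absolute constants. The symbol poly denotes a quantity bounded by a polynomial in the input length. This polynomial may depend on the fixed parameters $\gamma$, $L$, and $\kappa$ introduced below.

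## 2. Quadratic lifting algorithm.

We study the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega, \tag{2.1}$$

where $\Omega\subseteq[0,1]^d$ is a nonempty polytope given by rational inequalities and $h$ has $m$ components.

A *program of size $s$* for a function is a Turing machine whose description has length at most $s$. It receives a rational point and an integer $b$ in unary, and returns the value and the first derivatives with error at most $2^{-b}$. On an input of length $N$ it takes at most $(s+N)^\kappa$ steps. The degree $\kappa$ is fixed, and is large enough to include explicit quadratics. Functions that we construct will have programs of larger, but still fixed, degree.

*Assumption* 2.1. The functions $f$ and $h$ have programs of size $s\ge d+m$. On $[0,1]^d$, the quantities $|f|$, $\|h\|$, $\|\nabla f\|$, $\|\nabla h\|$ are at most 1, and $\nabla f$ and $\nabla h$ are 1-Lipschitz.

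Other bounds are brought to this form by scaling. Tolerances are negative powers of two. The input length counts $s$, the description of $\Omega$, and the binary expansions of the tolerances.

Let $D(y)=\{x\in\Omega:\nabla h(y)^T(x-y)=0\}$. We consider three tasks.

**(N)** Given (2.1) and tolerances $\epsilon_{feas}$, $\epsilon_{opt}$, $\delta$, find $y\in\Omega$ such that either

$$\|h(y)\|\le\epsilon_{feas}\quad\text{and}\quad\|P_{D(y)}(y-\nabla f(y))-y\|\le\epsilon_{opt}, \tag{2.2}$$

or

$$\|h(y)\|>\epsilon_{feas}\quad\text{and}\quad\|P_\Omega(y-\nabla h(y)h(y))-y\|\le\delta\|h(y)\|. \tag{2.3}$$

These are the two outcomes of the IR method; see (3.35) and (2.29) in [3]. Here the failure certificate is also required to be infeasible.

**(B)** Given $f$ as in Assumption 2.1 and $\epsilon$, find an *$\epsilon$-point*, that is, $x\in[0,1]^d$ with $\|P_{[0,1]^d}(x-\nabla f(x))-x\|\le\epsilon$.

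**(Q)** Find an $\epsilon$-point of an explicitly given *normalized quadratic*

$$q(z)=\tfrac12z^THz+b^Tz,\qquad H=H^T,\qquad \sum_{i,j}|H_{ij}|+\sum_i|b_i|\le1 .$$

A point of a box is *$\xi$-stationary* for a function if every partial derivative is at most $\xi$ when its variable is above the lower bound, and at least $-\xi$ when its variable is below the upper bound. Equivalently, it is a KKT point after adding a linear term $e^Tz$ with $\|e\|_\infty\le\xi$.

We first explain how to encode piecewise linear functions. A *network* with input $x$ consists of affine functions $\ell_1,\ell_2,\dots$ and an affine output $o$. The function $\ell_a$ depends on $x,z_1,\dots,z_{a-1}$, and $o$ depends on $x$ and $z$. Setting the *gates* to $z_a=(\ell_a)_+$ in order defines values $z_a(x)$, $\ell_a(x)$, and $o(x)$. We write $\tilde\ell_a$ and $\tilde o$ for the affine functions evaluated at an arbitrary pair $(x,z)$.

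The *linearization* with slopes $\theta_a\in[0,1]$ replaces the gate equations by $z_a=\theta_a\ell_a+\eta_a$. It makes every $\ell_a$, and $o$, affine in $(x,\eta)$. The network has *sensitivity at most* $S\ge1$ if, for all slopes, every coefficient of $x$ and $\eta$ in these functions is at most $S$ in absolute value.

The network is *clean at $x$* if there is a set $\mathcal A$ of gates with two properties:

- $|\ell_a(x)|\ge1$ for every $a\in\mathcal A$;
- $o$, and every $\ell_a$ with $a\in\mathcal A$ and $\ell_a(x)>0$, involve only $x$ and gates in $\mathcal A$.

Let $\theta_a^*=1$ if $\ell_a(x)>0$, and $\theta_a^*=0$ otherwise. At a clean point, all slopes that agree with $\theta^*$ on $\mathcal A$ give the same linearized output. Its coefficient vector in $x$ is $\nabla o(x)$. Its coefficients $\beta_a$ in $\eta_a$ vanish outside $\mathcal A$.

Let $G$ bound the number of gates and put $W=32GS^2$. At a clean point, define the *compliance*

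$$c(x)=W^{-1}\sum_a\theta_a^*\beta_a^2\in[0,1/32].$$

Given $U>0$, let $\pi$ be the projection onto $[0,U]$, and define

$$\Pi(z,\ell)=\tfrac12z^2-z\ell+\tfrac12\ell_+^2-\tfrac12(\ell-U)_+^2,\qquad \mathcal P(x,z)=W\sum_a\Pi(z_a,\tilde\ell_a). \tag{2.4}$$

Note that $\partial_z\Pi=z-\ell$ and $\partial_\ell\Pi=\pi(\ell)-z$.

The first lemma describes the response of this penalty when the output is multiplied by a number $\phi$ and added to it.

**LEMMA 2.2.** *Suppose that the network has sensitivity at most $S$, that $\ell_a(x)\le U-1$ for all $a$, and that $G\xi\le1$. Let $z$, with components in $[0,U]$, be $\xi$-stationary for $\mathcal P+\phi\tilde o$ with $x$ fixed. Put $\Phi=\nabla_x(\mathcal P+\phi\tilde o)$. Then*

$$|\tilde o-o(x)|\le\frac{|\phi|+1}{32},\qquad \|\Phi\|_\infty\le S(|\phi|+G\xi). \tag{2.5}$$

*If the network is clean at $x$ and $|\phi|\le2$, then also*

$$|\tilde o-o(x)+c(x)\phi|\le G\xi,\qquad\|\Phi-\phi\nabla o(x)\|_\infty\le GS\xi. \tag{2.6}$$

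*Proof.* Let $e$ be the perturbation that makes $z$ a KKT point. Define

$$\psi_a=e_a+\partial_{z_a}\Big(\phi\tilde o+W\sum_{a'>a}\Pi(z_{a'},\tilde\ell_{a'})\Big).$$

The KKT condition for $z_a$ is $z_a=\pi(\tilde\ell_a-\psi_a/W)$. Since $\pi$ is nondecreasing and 1-Lipschitz, there is $\theta_a\in[0,1]$ such that

$$z_a=\pi(\tilde\ell_a)+\eta_a,\qquad\eta_a=-\theta_a\psi_a/W .$$

Thus $W\partial_\ell\Pi(z_a,\tilde\ell_a)=\theta_a\psi_a$, and

$$\psi_a=e_a+\phi\,\partial_{z_a}\tilde o+\sum_{a'>a}\theta_{a'}\psi_{a'}\partial_{z_a}\tilde\ell_{a'},\qquad \Phi=\phi\nabla_x\tilde o+\sum_a\theta_a\psi_a\nabla_x\tilde\ell_a .$$

By the chain rule, $\psi$ and $\Phi$ are the coefficient vectors of $\eta$ and $x$ in $\phi o+e^Tz$,for the linearization with slopes $\theta$. Hence their components are bounded by $S(|\phi|+G\xi)$.

Next, $z_a(x)=\pi(\ell_a(x))$. Therefore

$$z_a-z_a(x)=\theta_a'\,(\tilde\ell_a-\ell_a(x))+\eta_a$$

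for some $\theta'_a\in[0,1]$. The sensitivity bound for the slopes $\theta'$ gives

$$|\tilde\ell_a-\ell_a(x)|,\ |\tilde o-o(x)|\le GS\|\eta\|_\infty\le(|\phi|+G\xi)/32 .$$

This proves (2.5).

Now suppose that $x$ is clean and $|\phi|\le2$. For $a\in\mathcal A$, the numbers $\tilde\ell_a$ and $\tilde\ell_a-\psi_a/W$ are within $3/16$ of $\ell_a(x)$. All three lie in the same linear piece of $\pi$, so we can take $\theta_a=\theta_a'=\theta_a^*$. It follows that

$$\|\Phi-\phi\nabla o(x)\|_\infty\le GS\xi,\qquad|\psi_a-\phi\beta_a|\le GS\xi .$$

Finally,

$$\tilde o-o(x)=\sum_a\beta_a\eta_a=-W^{-1}\sum_a\theta_a^*\beta_a\psi_a .$$

This differs from $-c(x)\phi$ by at most $G^2S^2\xi/W\le G\xi$. ∎

We now treat a function that is almost affine on cubes of side $K=20(d+1)$.

*Assumption* 2.3. The numbers $R$ and $M$ are positive integers. The function $g:[0,R]^d\to\mathbb R$ has a program, satisfies $|g|\le M$ and $\|\nabla g\|\le M$, and has a gradient with Lipschitz constant $1/(4dK^2)$.

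**Algorithm 2.1. Lifting at one scale.**

**Step 1. Grids.** Let $\nu$ be the least integer with $2^\nu K\ge R+K$. For $i=0,\dots,d$, grid $i$ consists of the cubes, called cells, of side $K$ with vertices in $K\mathbb Z^d-20i(1,\dots,1)$. For each grid $i$ and coordinate $j$, start from $t^\nu=x_j+20i$ and form the *folding gates*

$$\sigma^l=t^l-2^{l-1}K,\qquad t^{l-1}=2(\sigma^l)_+-\sigma^l,\qquad l=\nu,\dots,1. \tag{2.7}$$

Call the result $t_{ij}=t^0$, and put $t_{i0}=1$. Define

$$\Delta_{ij}=t_{ij},\qquad\Delta_{i,d+j}=K-t_{ij}\quad(1\le j\le d),\qquad\Delta_i=\min_{1\le j\le2d}\Delta_{ij}.$$

**Step 2. Local models.** For each grid, build a Boolean circuit that receives the signs of the quantities $\sigma^l$ for all coordinates. It identifies the cell, chooses a rational point of the cell in $[0,R]^d$, and runs the program for $g$ there. It expresses the first-order Taylor polynomial in terms of $t_{i0},\dots,t_{id}$, and returns each coefficient with error at most $1/(8+8dK)$. For cells that miss $[0,R]^d$ it returns zero.

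Write each coefficient as a difference of two nonnegative binary numbers. The model then has the form

$$T_i=\sum_k\omega_k\,b_k\,t_{i,j(k)}.$$

Here $\omega_k$ is a fixed signed power of two, $b_k\in\{0,1\}$ is an output of the circuit, and $\sum_k|\omega_k|\le(2dM)^{O(1)}$.

**Step 3. Networks.** Simulate the circuit on real signals, with inputs $\sigma^l$ and with positive values meaning true. Implement NOT, OR, and AND by

$$-u,\qquad u+(v-u)_+,\qquad u-(u-v)_+. \tag{2.8}$$

Let $\hat b_k$ be the signal for $b_k$, and put $M_1=M+K\sum_k|\omega_k|$. Form networks with outputs

$$\tau_i=\sum_k\omega_k\big(t_{i,j(k)}-2K(-\hat b_k)_+\big)_+-M_1\sum_{j=1}^{2d}(2-\Delta_{ij})_+, \tag{2.9}$$

$$\mu_{ij}=8-\Delta_{ij},\qquad j=1,\dots,2d. \tag{2.10}$$

Every output has its own copy of all the gates that it needs.

**Step 4. Objective.** Let $G$ and $S$ be common bounds on the sizes and sensitivities of these networks. Put $U=2(R+K)+M+10$. Introduce $\lambda\in[-U,U]$ and $p_{ij}\in[0,U]$. Let $y$ collect these variables and all gate variables, the latter ranging over $[0,U]$. Return

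$$Q(x,y)=\lambda+\frac12\sum_i\Big(\tilde\tau_i-\lambda-\sum_jp_{ij}\Big)_+^2+\sum_{i,j}\Pi(p_{ij},\tilde\mu_{ij})+\sum_{\text{networks}}\mathcal P. \tag{2.11}$$

*Remarks.* Minimization over $\lambda$ produces a smoothed maximum of the local models. The variables $p_{ij}$ remove grid $i$ from this maximum before $x$ reaches the boundary of its cell, where the circuit is unreliable. The function $Q$ is not yet quadratic; its positive parts are removed in section 3.

The next lemma collects the properties of the networks.

**LEMMA 2.4.** *Under Assumption 2.3, the following hold for $x\in[0,R]^d$.*

(a) *Some grid satisfies $\Delta_i(x)\ge10$.*

(b) *If $\Delta_i(x)>0$, then $|T_i(x)-g(x)|\le1/4$ and $\|\nabla T_i-\nabla g(x)\|\le1$. In all cases, $\tau_i(x)\le g(x)+1/4$.*

(c) *If $\Delta_i(x)\ge3$, then $\tau_i(x)=T_i(x)$, and the networks for $\tau_i$ and $\mu_{ij}$ are clean at $x$. Their compliances $c_i$ and $c_{ij}$ depend only on the cell.*

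(d) *All gate arguments are at most $U-1$, and we may take $S=(2dM)^{O(1)}$. The number $G$ and the construction time are polynomial in $d$, the size of the program for $g$, $\log R$, and $\log M$.*

*Proof.* Each step (2.7) sets $t^{l-1}=|\sigma^l|$ and preserves the distance to $K\mathbb Z$. Thus $t_{ij}\in[0,K]$, the $\Delta_{ij}$ are the distances to the facets of the cell, and $|\sigma^l|\ge\Delta_i$. Inside a cell the signs are constant and $t_{ij}$ is affine with slope $\pm1$. Reversing (2.7) recovers the cell from the signs.

For a fixed coordinate, at most one of the $d+1$ shifts is at distance less than 10 from $K\mathbb Z$. There are $d$ coordinates, so (a) holds.

A cell has diameter $K\sqrt d$. The Taylor error and the rounding error are therefore at most $1/8$ each, and the gradient error is at most 1.

The operations (2.8) are negation, maximum, and minimum. If $\Delta_i\ge1$, every signal has the correct sign and absolute value at least 1. The first sum in (2.9) then equals $T_i$, so $\tau_i\le T_i$. If $\Delta_i<1$, then $\tau_i\le K\sum_k|\omega_k|-M_1=-M$. This proves (b).

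Suppose that $\Delta_i\ge3$. The second sum in (2.9) vanishes. Let $\mathcal A$ consist of the folding gates, the gates of the second sum, the outer gates of the first sum, and the inner gates $(-\hat b_k)_+$ with $b_k=1$. All their arguments have absolute value at least 1. An outer gate has positive argument exactly when $b_k=1$, and its inner gate then has negative argument. Hence $\mathcal A$ shows that the network for $\tau_i$ is clean. The set $\mathcal A$ and the signs on it depend only on the cell, and so does the compliance. For $\mu_{ij}$, take the folding gates. This proves (c).

The gate arguments are at most $2(R+K)$. In a linearization, a folding step multiplies its input by $2\theta-1\in[-1,1]$ and adds $2\eta$. An AND or OR step takes a convex combination of two signals and adds $\pm\eta$. Thus all coefficients of all signals are at most 2 in absolute value, whatever the depth of the circuit. The remaining operations in (2.9) increase this bound only to $(2dM)^{O(1)}$. The size bound follows from the usual simulation of a Turing machine by a circuit. ∎

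We next define the function that $Q$ represents. It must include the compliances, because even these small effects would be too large at finer scales.

For $c\in[0,1/32]$, $w\ge0$, and $\mu\in\mathbb R$, let

$$\chi_c(w,\mu)=\frac{(\mu+w)_+^2-(\mu+cw)_+^2}{2(1-c)}\ge0,\qquad v_c(w,\mu)=\partial_\mu\chi_c(w,\mu).$$

Then $v_c$ is the projection of $(\mu+w)/(1-c)$ onto $[0,w]$. Checking the three cases of this projection gives, with $v=v_c(w,\mu)$,

$$v=(\mu+cv+w)_+-(\mu+cv)_+,\qquad\partial_w\chi_c(w,\mu)=(\mu+cv+w)_+. \tag{2.12}$$

The function $\chi_c$ is convex in $w$. Both partial derivatives are 2-Lipschitz in each argument.

Let $I(x)=\{i:\Delta_i(x)>3\}$. For $i\in I(x)$ put

$$\Gamma_i(w,x)=wT_i(x)-\frac{1+c_i}{2}w^2-\sum_{j=1}^{2d}\chi_{c_{ij}}(w,\mu_{ij}(x)),$$

and define

$$\Psi(x)=\max\Big\{\sum_{i\in I(x)}\Gamma_i(w_i,x):\ w_i\ge0,\ \sum_{i\in I(x)}w_i=1\Big\}. \tag{2.13}$$

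The objective in (2.13) is 1-strongly concave in $w$. We denote its maximizer by $w^*(x)$.

The essential feature of the following bounds is that they involve neither $M$ nor $R$.

**LEMMA 2.5.** *Under Assumption 2.3, $\Psi$ is differentiable and*

$$\nabla\Psi(x)=\sum_{i\in I(x)}\Big(w_i^*\nabla T_i-\sum_jv_{c_{ij}}(w_i^*,\mu_{ij}(x))\nabla\mu_{ij}\Big). \tag{2.14}$$

*Moreover, $|\Psi-g|\le1$, $\|\nabla\Psi-\nabla g\|\le1+2d$, and $\nabla\Psi$ is $80d^3$-Lipschitz. Given the networks, $\Psi$ and $\nabla\Psi$ can be computed exactly at rational points in polynomial time.*

*Proof.* Choose $i_0$ with $\Delta_{i_0}(x)\ge10$. Then $\mu_{i_0j}\le-2$, so its terms $\chi$ and their derivatives vanish for $w\in[0,1]$. Consequently,

$$g(x)-1\le\Gamma_{i_0}(1,x)\le\Psi(x)\le g(x)+\tfrac14,$$

and $\partial_w\Gamma_{i_0}\ge g(x)-3/2$ on $[0,1]$.

If $i\in I(x)$ and $\Delta_i(x)\le4$, some $\mu_{ij}$ is at least 4. By (2.12), $\partial_w\Gamma_i\le g(x)+1/4-4$. Hence $w_i^*=0$.

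Fix $\bar x$ and let $J=\{i:\Delta_i(\bar x)>7/2\}$. If $\|x-\bar x\|\le1/4$, then

$$\{i:\Delta_i(x)>4\}\subseteq J\subseteq I(x).$$

In this neighborhood we may therefore replace $I(x)$ by $J$ in (2.13). The cells and compliances for $i\in J$ are constant there. Danskin's theorem gives (2.14). Since $0\le v_c(w,\mu)\le w$ and $\|\nabla\mu_{ij}\|=1$, we obtain $\|\nabla\Psi-\nabla g\|\le1+2d$.

For the Lipschitz bound, fix $i_1\in J$ and subtract $T_{i_1}$ from every $T_i$. This leaves $w^*$ unchanged and changes $\nabla\Psi$ by a constant. The new models have gradients of norm at most 2. Each $\partial_w\Gamma_i$ is now Lipschitz in $x$ with constant $2+4d\le6d$. Strong concavity yields

$$\|w^*(x)-w^*(x')\|_1\le6d(d+1)\|x-x'\|\le12d^2\|x-x'\|.$$

By (2.14), the local Lipschitz constant of $\nabla\Psi$ is at most

$$(2+4d)\,12d^2+4d(d+1)\le80d^3 .$$

The domain is convex, so the same constant holds globally.

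Finally, the models and compliances are obtained by evaluating and differentiating the networks. Each $\partial_w\Gamma_i$ is strictly decreasing and piecewise linear, with $O(d)$ pieces. To solve (2.13), sort the corresponding breakpoints of the multiplier of $\sum_iw_i=1$ and solve one linear equation. ∎

Let $\Xi=2dMG$. The last lemma of this section shows that no approximate stationary point of $Q(x,\cdot)$ produces a spurious gradient.

**LEMMA 2.6.** *Under Assumption 2.3, there is $C=\Xi^{O(1)}$ with the following property. If $x\in[0,R]^d$, $\xi\le1/C$, and $y$ is $\xi$-stationary for $Q(x,\cdot)$, then*

$$\|\nabla_xQ(x,y)-\nabla\Psi(x)\|\le C\xi .$$

*Proof.* We may assume that $\xi\le1/(8G)$. In this proof, $u\approx u'$ means $\|u-u'\|\le\Xi^{O(1)}\xi$. Define

$$w_i=\Big(\tilde\tau_i-\lambda-\sum_jp_{ij}\Big)_+,\qquad v_{ij}=p_{ij}-\pi(\tilde\mu_{ij}). \tag{2.15}$$

Lemma 2.2 applies to the network for $\tau_i$ with $\phi=w_i$, and to that for $\mu_{ij}$ with $\phi=-v_{ij}$. The gradient $\nabla_xQ$ is the sum of the resulting vectors $\Phi$.

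We have $\partial_\lambda Q=1-\sum_iw_i$. Stationarity in $p_{ij}$ gives

$$p_{ij}=\pi(\tilde\mu_{ij}+w_i-e_{ij}),\qquad|e_{ij}|\le\xi. \tag{2.16}$$

In particular, $|v_{ij}|\le w_i+\xi$.

*First, we bound $\lambda$ and $w$.* Suppose that $\lambda=U$. If some $w_i>0$, then (2.5) and Lemma 2.4(b) give

$$w_i\le M+\tfrac14+\frac{w_i+1}{32}-U,$$

which is impossible. So every $w_i$ is zero and $\partial_\lambda Q=1$, contradicting stationarity.

Thus $\lambda<U$, and $\sum_iw_i\le1+\xi\le9/8$. All the numbers $\phi$ above satisfy $|\phi|\le2$. By (2.5),

$$|\tilde\tau_i-\tau_i(x)|\le\tfrac18,\qquad|\tilde\mu_{ij}-\mu_{ij}(x)|\le\tfrac18. \tag{2.17}$$

Choose $i_0$ with $\Delta_{i_0}(x)\ge10$. Equations (2.16) and (2.17) give $p_{i_0j}=0$ for all $j$. Therefore

$$\lambda\ge\tilde\tau_{i_0}-w_{i_0}\ge g(x)-\tfrac32>-U .$$

It follows that $|\sum_iw_i-1|\le\xi$.

*Second, we discard the grids outside $I(x)$.* For such a grid, some $\mu_{ij}(x)$ is at least 5, so the corresponding $p_{ij}$ is at least 4. Hence

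$$\tilde\tau_i-\lambda-\sum_jp_{ij}\le\tfrac38+\tfrac32-4<0 .$$

Thus $w_i=0$ and $|v_{ij}|\le\xi$ for every $j$. By (2.5), the networks of this grid contribute $\approx0$ to $\nabla_xQ$.

*Third, we identify the remaining variables.* Let $i\in I(x)$. Its networks are clean, so (2.6) gives

$$\tilde\tau_i\approx T_i(x)-c_iw_i,\qquad\tilde\mu_{ij}\approx\mu_{ij}(x)+c_{ij}v_{ij}. \tag{2.18}$$

The arguments of $\pi$ in (2.15) and (2.16) are below $U$. Consequently,

$$v_{ij}\approx(\mu_{ij}(x)+c_{ij}v_{ij}+w_i)_+-(\mu_{ij}(x)+c_{ij}v_{ij})_+ .$$

The right-hand side is a contraction in $v_{ij}$ with constant at most $1/32$. Its fixed point is given by (2.12). Hence

$$v_{ij}\approx v_{c_{ij}}(w_i,\mu_{ij}(x)),\qquad p_{ij}\approx\partial_w\chi_{c_{ij}}(w_i,\mu_{ij}(x)). \tag{2.19}$$

Combining (2.18) and (2.19), we obtain

$$\partial_w\Gamma_i(w_i,x)-\lambda\approx\tilde\tau_i-\lambda-\sum_jp_{ij}-w_i .$$

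By (2.15), the right-hand side is nonpositive, and it is zero when $w_i>0$.

Put $\hat w=w/\sum_iw_i$. This vector is feasible in (2.13), has the same support as $w$, and satisfies $\hat w\approx w$. So, for some $\varepsilon\le\Xi^{O(1)}\xi$, we have $\partial_w\Gamma_i(\hat w_i,x)\le\lambda+\varepsilon$ for all $i\in I(x)$, and $\partial_w\Gamma_i(\hat w_i,x)\ge\lambda-\varepsilon$ when $\hat w_i>0$. Strong concavity and the optimality of $w^*$ give

$$\|\hat w-w^*\|^2\le\sum_{i\in I(x)}\big(\lambda-\partial_w\Gamma_i(\hat w_i,x)\big)(\hat w_i-w_i^*)\le\varepsilon\|\hat w-w^*\|_1 .$$

Thus $w\approx w^*$. Finally, (2.6), (2.19), (2.14), and $\|\nabla T_i\|\le M+1$ yield

$$\nabla_xQ\approx\sum_{i\in I(x)}\Big(w_i\nabla T_i-\sum_jv_{ij}\nabla\mu_{ij}\Big)\approx\nabla\Psi(x).\qquad∎$$

## 3. Complexity and equivalence.

A single application of Algorithm 2.1, with cells of size about $\epsilon$, needs $M$ of order $\epsilon^{-2}$. It therefore loses a fixed power of $\epsilon$. We use $L$ scales instead, each of which represents the error left by its predecessors. Then $M$ is only of order $\epsilon^{-2/L}$, up to polynomial factors in $d$.

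**Algorithm 3.1. Multilevel lifting.**

**Step 0. Initialization.** Given $f$, $\epsilon$, and an integer $L\ge1$, set $\Lambda_0=4dK^2$, $\Lambda=81d^3\Lambda_0$, and $g_0=f$. Let $B$ be the least positive integer with $B^L\ge4\Lambda^L/\epsilon$.

**Step 1. Residual correction.** For $k=0,\dots,L-1$, put $r_k=B^{-k-1}$ and $A_k=\Lambda_0\Lambda^k$. Apply Algorithm 2.1 with

$$g(u)=\frac{g_k(r_ku)}{A_kr_k^2},\qquad R=1/r_k,\qquad M=B^2 .$$

From the resulting $Q$ and $\Psi$, define

$$Q_k(x,y^k)=A_kr_k^2\,Q(x/r_k,y^k/r_k),\qquad\Psi_k(x)=A_kr_k^2\,\Psi(x/r_k),\qquad g_{k+1}=g_k-\Psi_k .$$

The bounds on $y^k$ are those of Algorithm 2.1 multiplied by $r_k$.

**Step 2. Removal of positive parts.** In $\sum_kQ_k$, make the replacements

$$\tfrac a2\ell_+^2\ \to\ \tfrac a2(\ell+v)^2,\qquad-\tfrac a2\ell_+^2\ \to\ \tfrac a2(v^2-2v\ell)\qquad(a>0).$$

Each replacement uses a new variable $v\in[0,V]$. Here $V$ is the larger of 1 and the maximum, over the box, of the absolute values of all these affine functions $\ell$.

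**Step 3. Normalization.** Map the range of each auxiliary variable affinely onto $[0,1]$ and drop the constant term. Divide by the least $Z\ge1$ that makes the quadratic normalized. Call the result $q(x,y)$.

The following theorem says that $q$ reproduces the gradient of $f$ on the whole cube.

**THEOREM 3.1.** *Fix $\gamma>0$, and let $f$ satisfy Assumption 2.1. For a sufficiently large $L$ that depends only on $\gamma$, Algorithm 3.1 runs in polynomial time. One can also compute a number $\xi>0$ with*

$$\xi\ge\epsilon^{1+\gamma}/\mathrm{poly},\qquad Z\xi\le\epsilon/4,$$

*such that, for every $x\in[0,1]^d$ and every $y$ that is $\xi$-stationary for $q(x,\cdot)$,*

$$\|Z\nabla_xq(x,y)-\nabla f(x)\|\le\epsilon/2. \tag{3.1}$$

*Proof.* We first show by induction that

$$|g_k|\le\Lambda^kB^{-2k},\qquad\|\nabla g_k\|\le\Lambda^kB^{-k},\qquad\nabla g_k\text{ is }\Lambda^k\text{-Lipschitz}. \tag{3.2}$$

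For $k=0$ this is Assumption 2.1. If (3.2) holds for $k$, the function $g$ in Step 1 satisfies the bounds of Assumption 2.3. By Lemma 2.5, the three quantities for $g_{k+1}$ are at most

$$A_kr_k^2,\qquad(1+2d)A_kr_k,\qquad81d^3A_k .$$

This proves (3.2) for $k+1$. In particular,

$$\Big\|\nabla f-\sum_k\nabla\Psi_k\Big\|=\|\nabla g_L\|\le\epsilon/4. \tag{3.3}$$

Lemmas 2.4(d) and 2.5 turn a program for $g_k$ into one for $g_{k+1}$ with polynomial overhead. Since $L$ is fixed and $\log B\le\mathrm{poly}$, the construction takes polynomial time.

Call a quantity *moderate* if it is at most $\mathrm{poly}\cdot B^{O(1)}$, where the exponent of $B$ does not depend on $L$. The numbers $A_k$ are moderate. So is a common bound $C\ge1$ for the constants of Lemma 2.6 at the $L$ scales.

The affine functions in (2.11) have linear coefficients at most $\Xi^{O(1)}$ and constant terms at most $R\,\Xi^{O(1)}$. The scaling in Step 1 removes the factor $R$ from the constant terms. It also makes the lengths of all ranges moderate and at least 1. Hence $V$ and $Z$ are moderate, and so is

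$$C_1=1+\sum\|\nabla\ell\|,$$

where the sum runs over the replacements in Step 2. Set

$$\xi=\frac{1}{2LCC_1ZB^L}.$$

Then $Z\xi\le B^{-L}\le\epsilon/4$.

Let $y$ be $\xi$-stationary for $q(x,\cdot)$. All original ranges have length at least 1, so undoing Step 3 gives a $Z\xi$-stationary point.

A variable $v$ introduced in Step 2 is then within $Z\xi/a$ of its minimizer, which is $(-\ell)_+$ or $\ell_+$. The gradient of its term with respect to the other variables differs from the gradient of the replaced term by at most $Z\xi\|\nabla\ell\|$. Thus each $y^k$ is $C_1Z\xi$-stationary for $Q_k(x,\cdot)$, and

$$\Big\|Z\nabla_xq-\sum_k\nabla_xQ_k\Big\|\le C_1Z\xi. \tag{3.4}$$

In the variables of Algorithm 2.1, the stationarity error at scale $k$ is

$$\frac{C_1Z\xi}{A_kr_k}\le C_1Z\xi B^L\le\frac1C .$$

Applying Lemma 2.6 and scaling back gives

$$\|\nabla_xQ_k-\nabla\Psi_k\|\le CC_1Z\xi. \tag{3.5}$$

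The errors in (3.4) and (3.5) add up to at most $(LC+1)C_1Z\xi\le B^{-L}\le\epsilon/4$. Together with (3.3), this proves (3.1).

Finally, $B\le2\Lambda(4/\epsilon)^{1/L}$. Therefore

$$1/\xi\le\mathrm{poly}\cdot B^{L+O(1)}\le\mathrm{poly}\cdot\epsilon^{-1-O(1)/L},$$

and it suffices to take $L$ large enough. ∎

The reduction of (B) to (Q) now follows.

**COROLLARY 3.2.** *In the setting of Theorem 3.1, let $\epsilon'$ be the largest power of two not exceeding $\xi/(2d)$. If $z$ is an $\epsilon'$-point of $q$, then the $x$-part of the projected gradient step $z^+=P(z-\nabla q(z))$ is an $\epsilon$-point of $f$. Here $P$ is the projection onto the unit cube.*

*Proof.* If $z_i^+>0$, then $\partial_iq(z)\le z_i-z_i^+\le\epsilon'$. If $z_i^+<1$, then $\partial_iq(z)\ge-\epsilon'$. Since $\nabla q$ is 1-Lipschitz, the point $z^+=(x,y)$ is $(\xi/d)$-stationary for $q$.

Thus (3.1) holds, and $\|P(x-Z\nabla_xq(x,y))-x\|\le Z\xi$. Projections are nonexpansive, so

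$$\|P(x-\nabla f(x))-x\|\le\epsilon/2+\epsilon/4 .\qquad∎$$

To treat nonlinear constraints, we use a standard consequence of the ellipsoid method [13, Chapter 4]. Suppose that a convex function has a known Lipschitz constant on a nonempty rational polytope and can be evaluated to any precision in polynomial time. Then one can find a rational feasible point whose value is within $2^{-b}$ of the minimum, in time polynomial in $b$ and the input length.

**LEMMA 3.3.** *Under Assumption 2.1, an instance of* (N) *reduces in polynomial time to one instance of* (B) *with tolerance $\epsilon\ge\delta\epsilon_{opt}/(120d)$. This instance does not depend on $\epsilon_{feas}$.*

*Proof.* Put $\rho=4/\delta$, $\omega=1+\rho$, and

$$F=f+\rho\|h\|=\max_{\|u\|\le1}(f+\rho u^Th).$$

The function $F+\frac\omega2\|\cdot\|^2$ is convex on the cube. Define

$$E(x)=\min_{y\in\Omega}\{F(y)+\omega\|y-x\|^2\}.$$

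The inner objective is $\omega$-strongly convex. Its minimizer $\bar y(x)$ is therefore 2-Lipschitz, and $\nabla E(x)=2\omega(x-\bar y(x))$.

It follows that $\hat f=E/(6\omega d)$ satisfies the bounds of Assumption 2.1. The ellipsoid method and strong convexity provide a program for $\hat f$. Let $\epsilon$ be the largest power of two not exceeding $\epsilon_{opt}/(12\omega d)$. Since $\omega\le5/\delta$, it has the stated size.

Let $x$ be an $\epsilon$-point of $\hat f$, and write $\bar y=\bar y(x)$. The point $x-\nabla\hat f(x)$ lies on the segment from $x$ to $\bar y$, and hence in the cube. Thus $e=\nabla E(x)$ satisfies $\|e\|\le\epsilon_{opt}/2$.

By the optimality of $\bar y$, there is a subgradient $u$ of the Euclidean norm at $h(\bar y)$ such that

$$(\nabla f(\bar y)+\rho\nabla h(\bar y)u-e)^T(z-\bar y)\ge0\qquad\text{for all }z\in\Omega .$$

Compute, in polynomial time, a rational $y\in\Omega$ with

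$$\|y-\bar y\|\le\zeta:=\frac{\delta\,\epsilon_{feas}\,\epsilon_{opt}^2}{16\,\omega d}.$$

Replacing $\bar y$ by $y$ changes the left-hand side of the optimality condition by at most $\omega\zeta\sqrt d+(\omega+1)\zeta$. Hence

$$(\nabla f(y)+\rho\nabla h(y)u-e)^T(z-y)\ge-3\omega d\zeta\qquad\text{for all }z\in\Omega. \tag{3.6}$$

Let $a=P_{D(y)}(y-\nabla f(y))-y$. Since $\nabla h(y)^Ta=0$, inequality (3.6) gives

$$\|a\|^2\le-\nabla f(y)^Ta\le\tfrac12\epsilon_{opt}\|a\|+\tfrac12\epsilon_{opt}^2 .$$

So $\|a\|\le\epsilon_{opt}$. If $\|h(y)\|\le\epsilon_{feas}$, this proves (2.2).

Otherwise $h(\bar y)\ne0$, so $u=h(\bar y)/\|h(\bar y)\|$, and

$$\Big\|u-\frac{h(y)}{\|h(y)\|}\Big\|\le\frac{2\zeta}{\epsilon_{feas}}\le\frac\delta8 .$$

Now let $a=P_\Omega(y-\nabla h(y)h(y))-y$. By (3.6),

$$-(\nabla h(y)u)^Ta\le\tfrac38\delta\|a\|+\tfrac12\delta^2\epsilon_{feas}.$$

Consequently,

$$\|a\|^2\le-(\nabla h(y)h(y))^Ta\le\tfrac12\delta\|h(y)\|\,\|a\|+\tfrac12\delta^2\|h(y)\|^2 .$$

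Thus $\|a\|\le\delta\|h(y)\|$, which is (2.3). ∎

We can now state the main result.

**THEOREM 3.4.** *Fix $\gamma>0$. From any instance of* (N) *that satisfies Assumption 2.1, one can construct in deterministic polynomial time a normalized quadratic $q$ on a unit cube and a tolerance*

$$\epsilon'\ge(\delta\epsilon_{opt})^{1+\gamma}/\mathrm{poly}.$$

*Every rational $\epsilon'$-point of $q$ can be converted in polynomial time into a point $y\in\Omega$ that satisfies* (2.2) *or* (2.3)*. Neither $q$ nor $\epsilon'$ depends on $\epsilon_{feas}$.*

*Proof.* Apply Lemma 3.3, and then Theorem 3.1 and Corollary 3.2. ∎

Define the *exponent* of a task as the infimum of the numbers $\alpha\ge0$ for which some algorithm solves it in $N^a\epsilon^{-\alpha}$ bit operations. Here $N$ is the input length and $a$ is a constant. For (N), we fix $\delta$ and take $\epsilon=\epsilon_{opt}$, so that $\epsilon_{feas}$ enters only through its logarithm. Output points are written in binary.

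**THEOREM 3.5.** *Under Assumption 2.1, and for every fixed $\delta$, the tasks* (Q), (B), *and* (N) *have the same exponent $\alpha^*$, and $\alpha^*\le2$. The same statement holds for the exponents of randomized algorithms with success probability at least $2/3$.*

*Proof.* Task (Q) is a special case of (B), and (B) is the special case $h\equiv0$, $\Omega=[0,1]^d$ of (N).

Conversely, suppose that (Q) can be solved in time $N^a\epsilon^{-\alpha}$. Apply that algorithm to the quadratic of Theorem 3.4, with tolerance $\epsilon'/2$. The projected gradient map of $q$ is 3-Lipschitz. We can therefore truncate the answer to polynomially many digits and still have an $\epsilon'$-point. Converting it solves (N) in time $\mathrm{poly}\cdot\epsilon_{opt}^{-\alpha(1+\gamma)}$, with the same success probability. Since $\gamma$ is arbitrary, the exponents coincide.

For the upper bound, apply the projected gradient method to (Q). A step from a point that is not an $\epsilon$-point decreases $q$ by more than $\epsilon^2/2$. Rounding the coordinates down to multiples of $\epsilon^2/4$ changes $q$ by at most $\epsilon^2/4$, because $\|\nabla q\|_1\le1$ on the cube. Since $|q|\le1$, there are at most $8\epsilon^{-2}$ steps, each of polynomial cost. ∎

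*Remarks.* Theorem 3.5 has the following consequences.

1. **On a box, smoothness does not affect the exponent.** Every class of objectives that contains the normalized quadratics and satisfies Assumption 2.1 has exponent $\alpha^*$. This includes the class whose derivatives up to any fixed order $p$ are 1-Lipschitz, although its evaluation bounds improve with $p$.

2. **A Newton-like bound with cheap subproblems would apply without Hessians.** Suppose that a method solved (Q) in $O(\epsilon^{-3/2})$ iterations of polynomial cost. Then (N) would have exponent at most $3/2$, even for functions that have no second derivatives.

3. **Improving Ye's exponent would improve nonlinear programming.** On the cube,
$$\|P(z-\nabla q(z))-z\|^2\le\max_{z'}\nabla q(z)^T(z-z').$$
An algorithm that reduces the gap on the right to $\mu$ in time $\mathrm{poly}\cdot\mu^{-\beta}$ therefore gives $\alpha^*\le2\beta$.

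4. **The power $1+\gamma$ is optimal unless $\alpha^*=0$.** A version of Theorem 3.4 with a fixed power $\vartheta<1$ in place of $1+\gamma$ would give $\alpha^*\le\vartheta\alpha^*$.

## 4. Future research.

The results above compare worst-case running times and do not provide a practical method. The degrees of the polynomials grow rapidly as $\gamma$ decreases, because the circuit at each scale contains a program for the previous scales. It would be interesting to know whether the accuracy $\epsilon/\mathrm{poly}$ can be reached. We have also made no attempt to optimize the dependence on $\delta$.

We have not determined $\alpha^*$. An unconditional proof that it is positive would separate P from NP, since solutions of (Q) can be checked in polynomial time. By Theorem 3.5, however, any conditional lower bound for general smooth problems given by programs now applies to explicit quadratics. In the other direction, a search for a better exponent may be confined to bound-constrained quadratic programs.

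Finally, boundedness of the domain appears to be essential. Finding approximate stationary points on an unbounded domain is PLS-complete [17], whereas (Q) belongs to PPAD $\cap$ PLS [10, 11]. A polynomial-time reduction of the former to (Q) would imply PLS $\subseteq$ PPAD. Finding an equally simple problem that captures the exponent in the unbounded case remains open.

## REFERENCES

[1] Y. Babichenko and A. Rubinstein, *Settling the complexity of Nash equilibrium in congestion games*, in Proceedings of STOC, 2021.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017), pp. 359–368.

[3] L. F. Bueno and J. M. Martínez, *On the complexity of an inexact restoration method for constrained optimization*, SIAM J. Optim., 30 (2020), pp. 80–101.

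[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Universal regularization methods: Varying the power, the smoothness and the accuracy*, SIAM J. Optim., 29 (2019), pp. 595–615.

[7] T. M. Chan, *Approximate nearest neighbor queries revisited*, Discrete Comput. Geom., 20 (1998), pp. 359–373.

[8] A. Deligkas, M. Fasoulakis, and S. D. Ioannidis, *The complexity of KKT points of quadratic programs with polynomially-bounded coefficients*, preprint, arXiv:2611.03945, 2026.

[9] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019), pp. 503–558.

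[10] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of gradient descent: CLS = PPAD ∩ PLS*, J. ACM, 70 (2023); arXiv:2011.01929.

[11] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proceedings of STOC, 2024; arXiv:2311.13738.

[12] M. S. Floater and A. Iske, *Multistep scattered data interpolation using compactly supported radial basis functions*, J. Comput. Appl. Math., 73 (1996), pp. 65–78.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[14] F. Gu, A. Askari, and L. El Ghaoui, *Fenchel lifted networks: A Lagrange relaxation of neural network training*, in Proceedings of AISTATS, 2020.

[15] H. Hamaguchi, N. Marumo, and A. Takeda, *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, preprint, arXiv:2612.32206, 2026.

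[16] O. Hinder and Y. Ye, *Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints*, arXiv:1807.00404.

[17] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, in Proceedings of COLT, 2023.

[18] X. Jiang, C. He, J. Li, M. Hong, and S. Zhang, *LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates*, preprint, arXiv:2612.12556, 2026.

[19] J. M. Martínez and E. A. Pilotta, *Inexact restoration algorithms for constrained optimization*, J. Optim. Theory Appl., 104 (2000), pp. 135–163.

[20] J. M. Martínez and B. F. Svaiter, *A practical optimality condition without constraint qualifications for nonlinear programming*, J. Optim. Theory Appl., 118 (2003), pp. 117–133.

[21] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

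[22] M. Telgarsky, *Benefits of depth in neural networks*, in Proceedings of COLT, 2016.

[23] Y. Ye, *On the complexity of approximating a KKT point of quadratic programming*, Math. Program., 80 (1998), pp. 195–211.

[24] *The computational landscape of constrained cubic regularization and quadratic programming*, preprint, arXiv:2612.28880, 2026.
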